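# Local Exogeneity under Competitive Selection: A Proof by Peer Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the identification of causal parameters when several decision makers compete for strategic agents and each observes outcomes only for the agents it enrols. Vo, Aadil, Chau and Muandet showed that if all decision makers select by rank and merely rescale their scores between two rounds, then the change in the mean outcome of enrolled agents is free of confounding and selection bias. Their proof computes the conditional distributions of the enrolled agents' baselines and noise. We give a two-paragraph proof, under the same hypotheses, that computes neither. Ranking selection amounts to admitting an agent who scores at least as high as a random peer. If both rounds use the same agent and the same peers, enrolment is the same event in both, and the noise cancels before any expectation is taken. The argument also applies to quota selection from a finite cohort.

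**Keywords:** Causal Inference · Strategic Learning · Coupling

## 1 Introduction

People who are assessed by a published algorithm have every reason to adapt to it (Hardt et al., 2016). Whether this improves their outcomes or only their scores depends on which attributes are causal (Miller et al., 2020). Causal strategic learning uses the adaptation itself to find out. A decision maker (DM) who varies the published rule moves the agents' attributes, and can thereby estimate their effects despite confounding (Shavit et al., 2020; Harris et al., 2022).

Take two colleges that recruit from one pool of students. Each sees later grades only for those who enrol with it. If its average grade rises after a change of rules, the students may have improved, or different students may have come. Who comes also depends on the rival's offers. Vo et al. (2024) separate these effects with a cooperative protocol, under which every college selects by rank and changes its scoring weights only by a positive factor. Their main identification result, the *extended local exogeneity theorem*, states that the change in mean grade then equals the causal effect of the change in mean attributes.

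The only proof we know is the original one (Vo et al., 2024, Appendix A.7). It first shows that admission probabilities, as functions of an agent's baseline, agree in the two rounds. For $n$ DMs, it then expands the enrolment probability as a sum, over $2^n$ lists of offers, of products of admission and compliance probabilities. Bayes' rule gives the law of the baseline among enrolled agents. An integration over baselines and a second use of Bayes' rule give the law of the noise.

We replace these calculations with one construction. Let each college compare the applicant with one random peer and admit the applicant on a win or a tie. This has exactly the law of ranking selection. Now run both rounds on the same people. Common effort and positive rescaling change no comparison, so the applicant gets the same offers and can be given the same choice. The theorem is then the average of an identity that holds for each applicant.

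The observation that common effort and rescaling preserve ranks is due to Vo et al. (2024), and Liu et al. (2022) prove rank preservation in a different strategic model. Removing selection bias by comparing observations with equal selection probabilities is classical (Ahn and Powell, 1993; Angrist, 1997). Our tools are also standard. Reusing random draws is a coupling (Lindvall, 1992), familiar in causal inference from twin networks (Balke and Pearl, 1994), and expressing ranks through pairwise comparisons underlies the statistic of Mann and Whitney (1947). Our contribution is the short proof obtained by combining them.

Section 2 recalls the model and Section 3 states the results. Section 4 works through an example, and Section 5 concludes. Proofs are in Appendix A, with the whole proof of the main theorem in Appendix A.1.

## 2 Strategic Agents under Selection

**Notations.** We write $[n]=\{1,\ldots,n\}$, and $\mathbf 1\{\cdot\}$ for an indicator. Published parameters are treated as fixed and are listed after a semicolon. Conditional expectations that appear in a statement are assumed to be defined and finite.

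We use the model of Vo et al. (2024). In round $t$, each DM $j\in[n]$ publishes a vector $\boldsymbol\theta_{jt}\in\mathbb R^m$ and a selection rule $\delta_{\boldsymbol\theta_{jt}}:\mathbb R^m\to[0,1]$. We write $\boldsymbol\theta_t^{\rm all}$ for the list of these vectors, and $\boldsymbol\theta_t^{-i}$ for the list without that of DM $i$.

An agent arrives with a baseline $B_t\in\mathbb R^m$ and unobserved noise $O_t=(O_{1t},\ldots,O_{nt})$. The *type* $(B_t,O_t)$ has the same law $P$ in every round, and its components may be arbitrarily dependent. After an action $\mathbf a_t\in\mathbb R^d$, the agent's covariates and potential outcome with DM $i$ are

$$
X_t=B_t+\mathcal E_t\mathbf a_t,\qquad Y_{it}=X_t^\top\boldsymbol\theta_i^*+O_{it}.
$$

Here $\mathcal E_t\in\mathbb R^{m\times d}$ converts effort into attributes, and $\boldsymbol\theta_i^*$ is the unknown causal parameter.

**Agents' utilities.** With preference weights $\gamma_{jt}\ge0$, the agent maximises $\sum_j\gamma_{jt}X_t^\top\boldsymbol\theta_{jt}-\frac12\|\mathbf a_t\|_2^2$. Up to a term free of $\mathbf a_t$, this equals $-\frac12\|\mathbf a_t-\mathcal E_t^\top\sum_j\gamma_{jt}\boldsymbol\theta_{jt}\|_2^2$. The best response is therefore $\mathbf a_t=\mathcal E_t^\top\sum_j\gamma_{jt}\boldsymbol\theta_{jt}$.

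**Selection and compliance.** Given the agent's type and covariates, the offers $W_{jt}\sim\operatorname{Bernoulli}(\delta_{\boldsymbol\theta_{jt}}(X_t))$ are independent. On seeing $W_t=(W_{1t},\ldots,W_{nt})$, the agent chooses $Z_t\in\{0\}\cup[n]$. The value $Z_t=i$ means enrolment with DM $i$, and $Z_t=0$ means no enrolment.

**Decision makers' objectives.** DM $i$ observes $Y_{it}$ only when $Z_t=i$. Its utility is $\mathcal Q_i(\boldsymbol\theta_t^{\rm all})=\mathbb E[Y_{it}\mid Z_t=i;\boldsymbol\theta_t^{\rm all}]$.

## 3 Main Results

We keep the two homogeneity assumptions of Vo et al. (2024).

**H1.** *Common effort conversion:* $\mathcal E_t=\mathcal E$ in every round.

**H2.** *Common preference and compliance:* $\gamma_{jt}=\gamma_j$ in every round. Given the type, covariates and offers, $Z_t$ has a law $q(\cdot\mid W_t)$ that depends only on the offers, with the same $q$ in every round.

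The conditional independences and round-invariant laws spelled out here and in Section 2 are those of their causal graph (Figure 2b) and their proof. Under (H1) and (H2), all agents in a round move by the same vector:

$$
X_t=B_t+\mathbf u_t,\qquad \mathbf u_t:=\mathcal E\mathcal E^\top\sum_{j=1}^n\gamma_j\boldsymbol\theta_{jt}. \tag{1}
$$

### 3.1 Selection by a Single Decision Maker

Let $n=1$, drop the index of the DM, and suppose that every offer is accepted, so that $Z_t=W_t$.

**Definition 1 (Ranking selection).** A DM uses ranking selection in round $t$ if
$$\delta_{\boldsymbol\theta_t}(\mathbf x)=p\big(X_t^\top\boldsymbol\theta_t\le\mathbf x^\top\boldsymbol\theta_t\big).$$

**Theorem 3.1 (Local exogeneity; Vo et al., 2024, Theorem 3.4).** *Assume (H1) and (H2). If the DM uses ranking selection in rounds $t$ and $t'$, and $\boldsymbol\theta_t=k\boldsymbol\theta_{t'}$ with $k>0$, then*

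$$
\begin{aligned}
&\mathbb E[Y_t\mid W_t=1;\boldsymbol\theta_t]-\mathbb E[Y_{t'}\mid W_{t'}=1;\boldsymbol\theta_{t'}]\\
&\qquad=\big(\mathbb E[X_t\mid W_t=1;\boldsymbol\theta_t]-\mathbb E[X_{t'}\mid W_{t'}=1;\boldsymbol\theta_{t'}]\big)^\top\boldsymbol\theta^*.
\end{aligned}
$$

The probability in Definition 1 is the chance that a random peer scores no higher than $\mathbf x$. We can therefore draw the peer and never evaluate the probability. For an agent with baseline $B$ and a peer with baseline $B'$, admission is the event $(B-B')^\top\boldsymbol\theta_t\ge0$. This event involves neither the effort nor the length of $\boldsymbol\theta_t$.

### 3.2 Selection by Competing Decision Makers

**Causal parameters estimation.** With several DMs, enrolment depends on one comparison for each DM. The following protocol keeps all of them fixed.

**Definition 2 (Cooperative protocol).** The DMs follow the cooperative protocol in rounds $t$ and $t'$ if every DM $j$ uses ranking selection in both rounds and $\boldsymbol\theta_{jt}=k_j\boldsymbol\theta_{jt'}$ for some $k_j>0$.

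We can now state the main theorem. It allows ties in the scores, different factors $k_j$, and any compliance law $q$.

**Theorem 3.2 (Local exogeneity, extended; Vo et al., 2024, Theorem 3.8).** *Assume (H1) and (H2). If the DMs follow the cooperative protocol in rounds $t$ and $t'$, then for every $i\in[n]$,*

$$
\begin{aligned}
&\mathbb E[Y_{it}\mid Z_t=i;\boldsymbol\theta_t^{\rm all}]-\mathbb E[Y_{it'}\mid Z_{t'}=i;\boldsymbol\theta_{t'}^{\rm all}]\\
&\qquad=\big(\mathbb E[X_t\mid Z_t=i;\boldsymbol\theta_t^{\rm all}]-\mathbb E[X_{t'}\mid Z_{t'}=i;\boldsymbol\theta_{t'}^{\rm all}]\big)^\top\boldsymbol\theta_i^*.
\end{aligned}\tag{2}
$$

Because the proof works agent by agent, it also describes the whole distribution seen by a DM.

**Corollary 3.3 (Translation of the enrolled population).** *Under the hypotheses of Theorem 3.2, put $\boldsymbol\Delta=\mathbf u_t-\mathbf u_{t'}$. The law of $(X_t,Y_{it})$ given $Z_t=i$ is the law of $(X_{t'},Y_{it'})$ given $Z_{t'}=i$, translated by $(\boldsymbol\Delta,\boldsymbol\Delta^\top\boldsymbol\theta_i^*)$.*

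In particular, the vector in parentheses in (2) is $\boldsymbol\Delta$. The equations (2) from several pairs of rounds thus determine $\boldsymbol\theta_i^*$ exactly when the corresponding shifts span $\mathbb R^m$.

**Selection from a finite cohort.** Colleges often fill a fixed number of places from a shared cohort. Their offers to an agent then need not be conditionally independent, so the product expansion in the original proof is unavailable. The comparison argument still applies.

**Proposition 1 (Quota selection).** *Assume (H1) and (H2), and let $\boldsymbol\theta_{jt}=k_j\boldsymbol\theta_{jt'}$ with $k_j>0$ for all $j$. Suppose that in each of the two rounds the agent belongs to a cohort of $N$ agents with independent types of law $P$. Each DM $j$ makes offers to its $r_j$ highest scorers, breaking ties by an independent uniformly random order. Then (2) and the conclusion of Corollary 3.3 hold.*

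**Utility maximisation.** For completeness we include the remaining theorem of Vo et al. (2024), which does not assume ranking selection. Its original proof is already elementary, and ours is the same argument in condensed form. Their assumptions (M1)–(M3) say that $\|\boldsymbol\theta_{it}\|_2\le1$ and that

$$
\mathbb E[B_t^\top\boldsymbol\theta_i^*+O_{it}\mid Z_t=i;\boldsymbol\theta_t^{\rm all}]=\boldsymbol\alpha_i^\top\boldsymbol\theta_{it}+h_i(\boldsymbol\theta_t^{-i}) \tag{3}
$$

for a vector $\boldsymbol\alpha_i$ and a function $h_i$, into which we have absorbed the constants.

**Theorem 3.4 (Bounded optimum; Vo et al., 2024, Theorems 3.1 and 3.5).** *Assume (H1), (H2) and (3), and put $\boldsymbol\kappa_i=\boldsymbol\alpha_i+\gamma_i\mathcal E\mathcal E^\top\boldsymbol\theta_i^*$. If $\boldsymbol\kappa_i\ne0$, then for every $\boldsymbol\theta_t^{-i}$ the unique maximiser of $\mathcal Q_i$ over $\|\boldsymbol\theta_{it}\|_2\le1$ is $\boldsymbol\kappa_i/\|\boldsymbol\kappa_i\|_2$. If $\boldsymbol\kappa_i=0$, every feasible vector is optimal.*

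## 4 A Worked Example

Vo et al. (2024) show by simulation that estimates can be biased when the DMs do not cooperate. Peer comparisons give an instance that can be checked by hand.

**Setup.** Let $n=m=d=2$, $\mathcal E=I$ and $\gamma_1=\gamma_2=1$, and write $\mathbf e_1,\mathbf e_2$ for the standard basis. The baseline is uniform on $[0,1]^2$, the noise $O_{1t}$ equals its second coordinate, and $\boldsymbol\theta_1^*=\mathbf e_1$. Both DMs use ranking selection. Agents accept an offer whenever they have one, and prefer DM 2 when they have two. An agent therefore enrols with DM 1 exactly after beating its peer and losing to the peer of DM 2.

When the DMs score different coordinates, these two events are independent. An enrolled agent's first baseline coordinate is then the larger of two uniform variables, with mean $2/3$, and the second is the smaller of two, with mean $1/3$. When both DMs score the first coordinate, that coordinate is the middle of three uniform variables and the second is unaffected, so both means are $1/2$. Adding the shift (1) gives the following means among agents enrolled with DM 1.

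| Round | $(\boldsymbol\theta_{1t},\boldsymbol\theta_{2t})$ | Mean of $X_t$ | Mean of $O_{1t}$ | Mean of $Y_{1t}$ |
|---|---|---|---|---|
| 1 | $(\mathbf e_1,\mathbf e_2)$ | $(5/3,\ 4/3)$ | $1/3$ | $2$ |
| 2 | $(2\mathbf e_1,3\mathbf e_2)$ | $(8/3,\ 10/3)$ | $1/3$ | $3$ |
| 3 | $(2\mathbf e_1,\mathbf e_1)$ | $(7/2,\ 1/2)$ | $1/2$ | $4$ |

**Impact of cooperation.** Rounds $(t,t')=(2,1)$ follow the protocol, and both sides of (2) equal $1$. For $(t,t')=(3,1)$, DM 1 behaves as before but its rival changes direction. The left side is now $2$ and the right side is $11/6$. Hence the hypothesis on the rivals cannot be dropped.

## 5 Conclusion

Two rounds that follow the cooperative protocol can be realised so that every DM enrols the same agents in both. Local exogeneity then follows by subtracting an agent's two outcomes, with no need to know how selection distorts baselines or noise. The argument relies on a common strategic response. If effort conversion varies between agents, the shifts no longer cancel in a comparison, and rescaling can change who is selected.

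## A Proofs of the Main Results

### A.1 Local Exogeneity (Theorems 3.1 and 3.2)

Theorem 3.1 is the case $n=1$, $Z_t=W_t$ of Theorem 3.2, so we prove the latter.

*Proof.* Each expectation in (2) involves only one round, so we may build both rounds from shared draws, provided each has the correct law. Draw independently a type $(B,O)\sim P$, peer baselines $B^{(1)},\ldots,B^{(n)}$ each distributed as $B$, and a choice $C(w)\sim q(\cdot\mid w)$ for each list of offers $w$. For $s\in\{t,t'\}$, set

$$
\begin{aligned}
X_s&=B+\mathbf u_s, & W_{js}&=\mathbf 1\big\{(B^{(j)}+\mathbf u_s)^\top\boldsymbol\theta_{js}\le X_s^\top\boldsymbol\theta_{js}\big\},\\
Y_{is}&=X_s^\top\boldsymbol\theta_i^*+O_i, & Z_s&=C(W_s).
\end{aligned}
$$

The vectors $B^{(j)}+\mathbf u_s$ are independent copies of $X_s$. So, given $(B,O)$, the offers $W_{js}$ are independent, with success probabilities $\delta_{\boldsymbol\theta_{js}}(X_s)$ by Definition 1. Since $C$ is independent of the other draws, $Z_s$ has law $q(\cdot\mid W_s)$ given $(B,O,W_s)$. Each round therefore has the correct law.

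Cancelling $\mathbf u_s$ gives $W_{js}=\mathbf 1\{(B-B^{(j)})^\top\boldsymbol\theta_{js}\ge0\}$, which is unchanged when $\boldsymbol\theta_{js}$ is multiplied by $k_j>0$. Hence $W_t=W_{t'}$, and so $Z_t=Z_{t'}$. Both outcomes contain the same $O_i$, so

$$
Y_{it}-Y_{it'}=(X_t-X_{t'})^\top\boldsymbol\theta_i^*.
$$

Taking expectations conditional on the common event $\{Z_t=i\}=\{Z_{t'}=i\}$ gives (2). ∎

### A.2 Translation of the Enrolled Population (Corollary 3.3)

*Proof.* In the construction above, $(X_t,Y_{it})=(X_{t'},Y_{it'})+(\boldsymbol\Delta,\boldsymbol\Delta^\top\boldsymbol\theta_i^*)$, and the two conditioning events coincide. ∎

### A.3 Quota Selection (Proposition 1)

*Proof.* Use the same cohort, tie-breaking orders and choices $C(w)$ in both rounds. In round $s$, DM $j$ compares members with baselines $B'$ and $B''$ by the sign of $(B'-B'')^\top\boldsymbol\theta_{js}$. This sign is the same for $s=t$ and $s=t'$, so each DM orders the cohort identically in both rounds. Thus $W_t=W_{t'}$ and $Z_t=Z_{t'}$, and we conclude as in A.1 and A.2. ∎

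### A.4 Bounded Optimum (Theorem 3.4)

*Proof.* By (1) and (3),

$$
\mathcal Q_i=\boldsymbol\kappa_i^\top\boldsymbol\theta_{it}+h_i(\boldsymbol\theta_t^{-i})+\sum_{j\ne i}\gamma_j\boldsymbol\theta_{jt}^\top\mathcal E\mathcal E^\top\boldsymbol\theta_i^*.
$$

Only the first term depends on $\boldsymbol\theta_{it}$, and it vanishes if $\boldsymbol\kappa_i=0$. Otherwise, the Cauchy–Schwarz inequality bounds it on the unit ball by $\|\boldsymbol\kappa_i\|_2$, with equality exactly at $\boldsymbol\theta_{it}=\boldsymbol\kappa_i/\|\boldsymbol\kappa_i\|_2$. ∎
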